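# Convergence of Heuristic Dynamic Programming with High-Degree Polynomial Critics and Weight Decay on Boxes of Any Size

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper studies heuristic dynamic programming (HDP), that is, value iteration for undiscounted discrete-time nonlinear optimal control, when the value is stored in a critic with finitely many weights and refitted by regression at every iteration. HDP goes back to (Werbos, 1992). In (Al-Tamimi et al., 2009) it is shown to converge from the zero initial value, provided that the value and action updates are solved exactly. That work implements HDP with a polynomial critic fitted by least squares on a box, but its theorem does not cover the implementation.

The exact iteration is now well understood. (Lincoln & Rantzer, 2006) gave a geometric rate when the optimal value is bounded by a multiple of the stage cost. (Wei et al., 2016) and (Bertsekas, 2017) allowed general nonnegative initial values. (Granzotto et al., 2026) obtained stopping rules with stability and near-optimality guarantees, again for exact updates.

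Less is known for a fitted critic. Least-squares value iteration can diverge (Tsitsiklis & Van Roy, 1996). For discounted problems, (Gordon, 1995) proved convergence for fits that average the data, and (Farahmand et al., 2009) gave error bounds for regularized regression. Averaging on a grid, however, can give a policy that fails to stabilize the equilibrium at every fine resolution (Romero et al., 2026).

The closest undiscounted results are (Liu & Wei, 2013), (Heydari, 2016) and (Postoyan et al., 2019). They *assume* a bound on the fitting error at every iteration, and deduce bounds on the iterates or stability properties. As Heydari points out, such bounds do not exclude oscillation of the iterates.

In this paper we prove convergence of the critic itself, with no hypothesis on its fitting errors. The critic is a polynomial, fitted by least squares with weight decay (ridge regression) at finitely many states of a box. The box may be arbitrarily large and need not be invariant. The optimal value may be nonsmooth, and optimal actions need not be unique. We require that the data be continuous, and smooth near the origin, with a stabilizable linearization and positive definite cost weights. For all sufficiently high degrees and sufficiently many samples we obtain the following.

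- The critic converges geometrically, without an initial stabilizing policy. Every rate above $\rho^2$ holds with a constant independent of the degree, where $\rho$ is the spectral radius of the linearized optimal closed loop. From the zero initial value, no rate below $\rho^2$ has this property.
- On a prescribed sublevel set of the optimal value, the relative error of the limit tends to zero as the degree $d$ grows. It is $O(1/d)$ for locally Lipschitz data. It is smaller than any prescribed power of $1/d$ along optimal trajectories that avoid the singularities of the value.
- After a number of iterations independent of $d$, the greedy controls are exponentially stabilizing and nearly optimal on that whole sublevel set.

We know of no earlier convergence theorem of this scope for a regression critic. An example shows that the conclusions fail without weight decay.

Besides weight decay, the algorithm differs from that of (Al-Tamimi et al., 2009) in that it uses Chebyshev samples, caps the targets, clips successors to the box and discards the affine part of the fit. Actions come from approximate global minimization at the samples, not from an action network. Our thresholds on the degree and the sample size are not explicit.

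Several tools are borrowed. Chebyshev regression in value iteration is standard (Judd, 1998). Our fit is a filtered expansion, whose locality is classical (Gottlieb & Shu, 1997), (Sloan & Womersley, 2012). Weighted maximum norms are familiar from shortest path problems (Bertsekas & Tsitsiklis, 1996). Contracting the highest derivative while treating lower ones by consistency is an idea from the perturbation theory of transfer operators (Keller & Liverani, 1999). The new step is a norm in which the fitted nonlinear update contracts near the optimal value, although the fit is neither monotone nor nonexpansive.

Section two states the problem and Section three the algorithm. Section four proves convergence. Section five treats the accuracy of the value and the action, and Section six gives the example.

## 2. The discrete-time HJB equation

Consider the system and stage cost

$$x_{k+1}=F(x_k,u_k)=f(x_k)+g(x_k)u_k,\qquad \ell(x,u)=Q(x)+u^TRu, \tag{1}$$

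with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $R=R^T>0$.

**Assumption 1.** The functions $f,g,Q$ are continuous on $\mathbb R^n$ and $C^\infty$ near the origin, and $f(0)=0$. The function $Q$ is positive definite and radially unbounded, and $Q_0=\frac12D^2Q(0)>0$. The pair $(A,B)=(Df(0),g(0))$ is stabilizable.

The optimal value $V^*(x_0)=\inf\sum_{k\ge0}\ell(x_k,u_k)\in[0,\infty]$ satisfies the Hamilton-Jacobi-Bellman (HJB) equation

$$V^*(x)=\inf_u\big[\ell(x,u)+V^*(F(x,u))\big]. \tag{2}$$

Fix any level $c>0$ and any box $\Omega$ centred at the origin such that

$$V^*\ge c\quad\text{outside }\operatorname{int}\Omega. \tag{3}$$

It suffices that $Q\ge c$ there. After rescaling the coordinates, $\Omega=[-1,1]^n$. The function to be computed is

$$V^c=\min\{V^*,c\}.$$

Lemma 1 below shows that the sets $\{V^*<c\}$ are open. Hence every compact set on which $V^*$ is finite, in particular one with an admissible control, lies in $\{V^*<c\}$ for some $c$.

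Let $\operatorname{sat}:\mathbb R^n\to\Omega$ clip each coordinate to $[-1,1]$. For bounded $V$ on $\Omega$ define

$$TV(x)=\min\Big\{c,\ \inf_u\big[\ell(x,u)+V(\operatorname{sat}F(x,u))\big]\Big\}. \tag{4}$$

The operator $T$ is monotone and is nonexpansive in the maximum norm $\|\cdot\|_\infty$ on $\Omega$. Only a bounded set of actions matters in (4). So for continuous $V$ the infimum is attained and $TV$ is continuous. By (3), $V^c\circ\operatorname{sat}=V^c$, and (2) gives $TV^c=V^c$.

## 3. The HDP algorithm

### 3.1 HDP with weight decay

Let $M\ge d\ge4$. The activation functions are the orthonormal Chebyshev products

$$\phi_\beta(x)=\prod_{j=1}^n\tau_{\beta_j}(x_j),\qquad 0\le\beta_j<d,$$

where $\tau_0=1$ and $\tau_l(\cos t)=\sqrt2\cos lt$ for $l\ge1$. The training set consists of the $M^n$ states $\xi$ with coordinates $\cos\frac{(2l-1)\pi}{2M}$, $1\le l\le M$.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is positive exactly on $(-1,1)$. Put $\chi_\beta=\prod_j\chi(\beta_j/d)$. Given targets $Y(\xi)$, the weights minimize

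$$\frac1{M^n}\sum_\xi\Big(\sum_\beta w_\beta\phi_\beta(\xi)-Y(\xi)\Big)^2+\sum_\beta\big(\chi_\beta^{-1}-1\big)w_\beta^2. \tag{5}$$

The penalty does not depend on the plant. By discrete orthonormality, $w_\beta=\chi_\beta M^{-n}\sum_\xi Y(\xi)\phi_\beta(\xi)$. Write

$$SY=\sum_\beta w_\beta\phi_\beta,\qquad \Pi Y(x)=SY(x)-SY(0)-\nabla(SY)(0)^Tx.$$

Call a function *normalized* if its value and gradient vanish at the origin. Thus $\Pi Y$ is normalized.

Let $V_0=0$, or more generally let $V_0$ be a fixed polynomial that is nonnegative on $\Omega$ and vanishes at the origin. The algorithm is

$$\hat V_0=V_0,\qquad \hat V_{i+1}=\Pi\big(T\hat V_i+e_i\big), \tag{6}$$

where $e_i(\xi)$ is the error made in the minimization (4) at the sample $\xi$. Only the values of $f$ and $g$ at the samples enter (6). If $g$ is known, one measured transition from each sample therefore replaces knowledge of $f$.

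A greedy control is any selection

$$\hat u_i(x)\in\arg\min_u\big[\ell(x,u)+\hat V_i(\operatorname{sat}F(x,u))\big]. \tag{7}$$

The exact iterates are denoted by $V_i=T^iV_0$.

### 3.2 The linearized system

We use the following facts (Lancaster & Rodman, 1995). Under Assumption 1 the map

$$\operatorname{Ric}(X)=Q_0+A^TXA-A^TXB(R+B^TXB)^{-1}B^TXA$$

has a unique positive semidefinite fixed point $P$. This matrix is positive definite, and the iterates of $\operatorname{Ric}$ converge to it from every $X\ge0$. Put

$$H=R+B^TPB,\quad K=-H^{-1}B^TPA,\quad A_c=A+BK,\quad V_P(x)=x^TPx.$$

Then $P=Q_0+A^TPA_c$, and $A_c$ has spectral radius $\rho<1$.

## 4. Convergence of the HDP algorithm

The fit can amplify errors by a fixed factor. Near the origin this is offset by the decay of high derivatives under the backup $T$. Elsewhere it is offset by the descent of greedy successors through the level sets of $V^*$.

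The first lemma is the argument of (Lincoln & Rantzer, 2006), adapted to the cap.

**Lemma 1.** On $\Omega$, both $Q$ and $V^c$ lie between positive multiples of $|x|^2$. Choose $\Gamma>1$ with $V^c\le\Gamma Q$. Then $|V_i-V^c|\le C(1-1/\Gamma)^iV^c$. In particular, $V^c$ is continuous.

*Proof:* The feedback $Kx$ is locally exponentially stabilizing, so $V^*\le C|x|^2$ near the origin. Together with $V^c\ge\min\{Q,c\}$, this gives the first claim. For $t\ge0$,

$$\ell+(1\pm t)V^c\circ F=(1\pm t)(\ell+V^c\circ F)\mp t\ell,\qquad \ell\ge V^c/\Gamma.$$

With $t'=t(1-1/\Gamma)$, it follows that $T((1+t)V^c)\le(1+t')V^c$ and, if $t\le1$, that $T((1-t)V^c)\ge(1-t')V^c$. Start from $0\le V_0\le CV^c$ and use monotonicity. ■

**Lemma 2.** Let $V\in C(\Omega)$ be nonnegative, normalized and $C^\infty$ on a closed ball $O$ about the origin, with $D^2V(0)=2X$. Then $TV$ has the same properties on some ball $O'$, with Hessian $2\operatorname{Ric}(X)$ at the origin. If $k\ge2$ and $W\to V$ in $C(\Omega)$ and $C^k(O)$, then $TW\to TV$ in $C(\Omega)$ and $C^k(O')$.

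*Proof:* At $x=0$ the bracket in (4) is at least $u^TRu$. It vanishes at $u=0$, where its Hessian in $u$ is at least $2R$. Hence there are a small ball of actions and a ball $O'$ with the following property. For $x\in O'$ and all $W$ close to $V$, every minimizer is interior to the ball of actions, the bracket is uniformly strongly convex there, and the cap and the clipping are inactive.

By the implicit function theorem, the minimizer $u(x)$ is $C^{k-1}$ and converges in $C^{k-1}$ as $W\to V$. The envelope formula

$$\nabla TW(x)=\nabla Q(x)+\partial_xF(x,u(x))^T\nabla W(F(x,u(x))) \tag{8}$$

gives the regularity and the convergence. Expansion to second order gives the Hessian. ■

Thus $V_i=x^TP_ix+o(|x|^2)$, where $P_{i+1}=\operatorname{Ric}(P_i)\to P$. By Lemma 1,

$$V^c(x)=V_P(x)+o(|x|^2). \tag{9}$$

We now introduce local norms. Fix $a\in(\rho,1)$ and $\kappa\in(1,1/a)$. From here on, $|\cdot|$ is an inner-product norm with $|A_cx|\le a|x|$, and derivatives carry the induced multilinear norms. For small $r>0$ let

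$$U=\{|x|\le r\},\qquad U'=\{|x|\le\kappa r\},$$

$$[W]_j=r^{j-2}\max_U|D^jW|,\qquad \|W\|_k=\max_{2\le j\le k}[W]_j.$$

A prime on these quantities means that $U'$ replaces $U$. For normalized $W$, the quantity $\|W\|_k$ is equivalent, uniformly in $r$, to the $C^k$ norm of $r^{-2}W(rz)$ on $|z|\le1$.

Given an integer $p\ge2$ and $\varepsilon>0$, let $\mathcal N$ be the set of normalized $V\in C(\Omega)\cap C^{p+1}(U)$ with $\|V-V_P\|_{p+1}\le\varepsilon$.

**Lemma 3.** There are $\gamma\in(0,1)$ and $C$, independent of $\varepsilon$ and $r$, such that the following holds for all small $\varepsilon$ and $r$. Suppose that $V,\tilde V\in\mathcal N$ both satisfy

$$|V-V^c|\le\gamma(V^c+r^2)\quad\text{on }\Omega. \tag{10}$$

Then $TV$ is normalized and $C^{p+1}$ on $U'$, and

$$[TV-V_P]'_j\le a^j[V-V_P]_j+C(r+\varepsilon^2),\qquad 2\le j\le p+1, \tag{11}$$

$$[TV-T\tilde V]'_j\le a^j[V-\tilde V]_j+C(r+\varepsilon)\|V-\tilde V\|_p,\qquad 2\le j\le p. \tag{12}$$

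*Proof:* Put $x=rz$ and $u=rv$, with $|z|\le\kappa$, and divide all values and costs by $r^2$. The scaled data $f(rz)/r$, $g(rz)$ and $Q(rz)/r^2$ differ from $Az$, $B$ and $z^TQ_0z$ by $O(r)$ in $C^{p+1}$.

We first locate the minimizers. By (10) the scaled $V$ is at least $-1$ everywhere. Comparison with $v=Kz$ therefore confines all minimizers to a bounded set independent of $r$, $\varepsilon$ and $\gamma$. On this set, by (9) and (10), the scaled bracket in (4) equals

$$z^TPz+(v-Kz)^TH(v-Kz)+O(\gamma)+o(1)\qquad(r\to0).$$

For small $\gamma$ and $r$, every minimizer is thus so close to $Kz$ that its scaled successor lies in the open unit ball, because $|A_cz|\le a\kappa<1$. The cap is inactive.

The actions with successor in the unit ball form a convex set. For small $\varepsilon$, the function $V$ is convex on that ball, so the Hessian of the bracket on this set is at least $2R$. The minimizer $v(z)$ is therefore unique and is determined by stationarity. By the implicit function theorem, $v$ and its successor $y(z)$ are bounded in $C^p$, uniformly in $V$ and $r$. Also $v(0)=0$. By (8), $TV$ is normalized and $C^{p+1}$.

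Write $V=V_P+W$ in the scaled variables. With remainders measured in $C^p(|z|\le\kappa)$,

$$y=Az+Bv+O(r),\qquad 2Rv+B^T\big(2Py+\nabla W(y)\big)=O(r).$$

Eliminating $v$ gives

$$y=A_cz-\tfrac12BH^{-1}B^T\nabla W(y)+O(r)=A_cz+O(r+\varepsilon). \tag{13}$$

Substitution in (8), with $P=Q_0+A^TPA_c$, yields

$$\nabla TV=2Q_0z+A^T\big(2Py+\nabla W(y)\big)+O(r)=2Pz+A_c^T\nabla W(y)+O(r).$$

Differentiate $j-1$ times and use (13):

$$D^j(TV-V_P)(z)=D^jW(y)[A_c\,\cdot,\dots,A_c\,\cdot]+O(r+\varepsilon^2).$$

This is (11).

For $0\le t\le1$, the function $\tilde V+t(V-\tilde V)$ satisfies the same hypotheses. Let $y_t$ be its successor map. Differentiating the minimum with respect to $t$ gives

$$TV-T\tilde V=\int_0^1(V-\tilde V)\circ y_t\,dt.$$

Each $y_t$ satisfies (13), so the chain rule gives (12). ■

As a consequence, for each $p$ the function $V^c$ is $C^p$ near the origin. To see this, take $\varepsilon$ small. Choose $I$ so that

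$$\|x^TP_Ix-V_P\|_2<\varepsilon/2,\qquad |V_i-V^c|\le\gamma V^c\quad(i\ge I). \tag{14}$$

This choice does not depend on $r$. For small $r$ we have $V_I\in\mathcal N$, and (11) keeps all later $V_i$ in $\mathcal N$. The Arzelà–Ascoli theorem gives $V^c\in C^p(U)$. Local regularity of this kind is classical; see (Al'brekht, 1961) and (Aguilar & Krener, 2014).

We turn to the fit. Let $\omega(W,\cdot)$ be the modulus of continuity of $W$ on $\Omega$. For a positive continuous function $\psi$, put $\|W\|_\psi=\|W/\psi\|_\infty$. Below, $o(1)$ denotes a quantity, independent of $W$, that tends to zero as $d\to\infty$ and $M/d\to\infty$ with the other parameters fixed.

**Lemma 4.** There is $\Lambda\ge1$, depending only on $\chi$ and $n$, such that the following hold for $W\in C(\Omega)$ and every integer $\nu\ge1$.

a) $\|SW-W\|_\infty\le C\omega(W,1/d)$ and $\|SW\|_\psi\le(\Lambda+o(1))\|W\|_\psi$.

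b) $\|SW\|_\infty\le\Lambda\max_\xi|W(\xi)|$. For compact $Z\subset\operatorname{int}\Omega$, also $\|SW\|_{C^j(Z)}\le Cd^j\max_\xi|W(\xi)|$.

c) If $W$ is $C^k$ on a compact neighbourhood $O\subset\operatorname{int}\Omega$ of $Z$, then for $0\le j\le k$,

$$\|SW-W\|_{C^j(Z)}\le C\big(d^{j-k}\|W\|_{C^k(O)}+d^{-\nu}\|W\|_\infty\big).$$

d) If $W$ is normalized and $C^k$ on $U'$, with $k\ge2$, then

$$[SW]_k\le\Lambda[W]'_k+(C_kr+o(1))\|W\|'_k+Cd^{-\nu}\|W\|_\infty.$$

The constants do not depend on $W$, $d$ or $M$, and $C_k$ does not depend on $r$.

*Proof:* Put $x=\cos t$ coordinatewise and $h(t)=W(\cos t)$. On the torus, $S$ becomes

$$Sh(t)=(2M)^{-n}\sum_{t'}G(t-t')h(t'),\qquad G(t)=\prod_{j=1}^n\sum_{l\in\mathbb Z}\chi(l/d)\cos(lt_j),$$

where $t'$ runs over the grid with coordinates $(2l-1)\pi/(2M)$, $1\le l\le2M$. Let $S^\circ$ be convolution with $G$ for normalized Lebesgue measure. Since $\chi$ is smooth and compactly supported, Poisson summation gives, for all $j$ and $N$,

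$$|D^jG(t)|\le C_{j,N}\,d^{n+j}(1+d|t|)^{-N},\qquad t\in[-\pi,\pi]^n. \tag{15}$$

As $M\ge d$, both the grid average and the integral of $|D^jG(t-\cdot)|$ are $O(d^j)$. Let $\Lambda$ bound them for $j=0$. The contribution of points at a fixed positive distance from $t$ is smaller than any power of $1/d$. This proves b) and, by uniform continuity of $\psi$, the second part of a).

Jackson's theorem (Timan, 1963) states that $h$ is within $C\omega(h,1/N)$ of the trigonometric polynomials of degree at most $N$ in each variable. If $h\in C^k$, it is within $CN^{-k}\|h\|_{C^k}$ of them. The grid integrates every frequency below $2M$ exactly, so $S=S^\circ$ on polynomials of degree at most $M$. Both operators reproduce those of degree at most $d/2$. This proves the first part of a). Since $S^\circ$ commutes with differentiation, it also gives, for $j\le k$,

$$\|S^\circ h-h\|_{C^j}\le Cd^{j-k}\|h\|_{C^k},\qquad \|(S-S^\circ)h\|_{C^j}\le Cd^jM^{-k}\|h\|_{C^k}. \tag{16}$$

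For c), use the chart $t\in(0,\pi)^n$. Take a smooth cutoff $\zeta$ that equals $1$ near the preimage of $Z$ and is supported in the preimage of $\operatorname{int}O$. Apply (16) to $\zeta h$ and (15) to $(1-\zeta)h$.

For d), use the same splitting with $Z=U$ and $O=U'$. The term $S((1-\zeta)h)$ contributes $Cd^{-\nu}\|W\|_\infty$. By (16), $(S-S^\circ)(\zeta h)$ contributes $o(1)\|W\|'_k$. For $j\le k$ we have $D^jS^\circ(\zeta h)=G*D^j(\zeta h)$. On the preimage of $U$, this is bounded by $\Lambda$ times the maximum of $|D^jh|$ over the preimage of $U'$, plus $o(1)\|W\|'_k$.

Finally, centre the chart at $(\pi/2,\dots,\pi/2)$ and scale by $r$. The coordinate change becomes $z\mapsto-\sin(rz)/r$. This map and its inverse differ from $z\mapsto-z$ by $O(r^2)$ in $C^k$. Passing between $x$ and $t$ therefore adds at most $(C_kr+o(1))\|W\|'_k$. ■

The essential point in d) is that $\Lambda$ does not depend on $k$. Put $\omega_d=\omega(V^c,1/d)$. Then $\omega_d\to0$, and $1/d\le C\omega_d$ because $V^c$ is not constant.

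**Theorem 1.** Let Assumption 1 and (3) hold. Fix $\chi$ and $V_0$ as in Section 3.1, a rate $\theta\in(\rho^2,1)$ and an integer $\nu\ge1$. There are constants $s,d_0,C$ and a neighbourhood $U$ of the origin with the following property. If

$$d\ge d_0,\qquad M\ge d_0d,\qquad \max_\xi|e_i(\xi)|\le d^{-s}\theta^i\quad(i\ge0),$$

then (6) converges to a polynomial $\hat V_\infty$ that does not depend on the errors $e_i$. On all of $\Omega$ and for all $i\ge0$,

$$|\hat V_i-\hat V_\infty|\le C\theta^i\,V^c,\qquad |\hat V_\infty-V^c|\le C\omega_d\,V^c. \tag{17}$$

On $U$, moreover, $|\hat V_\infty-V^*|\le Cd^{-\nu}V^*$.

*Proof:* Choose $a,\theta_1,\theta_2$ with $\rho^2<a^2<\theta_1<\theta_2<\theta$. Then choose $p\ge3$ with

$$\Lambda a^p\le a^2, \tag{18}$$

and put $s=p+2$ and $\Phi=\Pi T$. "Large $d$" will mean that both $d$ and $M/d$ are large. By Lemma 4b), $\Pi e_i$ is $O(\theta^i/d)$, both in $C(\Omega)$ and in $C^{p+1}$ near the origin.

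*Step 1: finitely many iterations.* For each fixed $i$, we claim that $\hat V_i\to V_i$ as $d\to\infty$, in $C(\Omega)$ and in $C^{p+1}(O_i)$. Here $O_i$ is a ball about the origin independent of $d$, and the convergence is uniform in $M$ and in the permitted errors.

Indeed, if the claim holds for $i$, then Lemma 2 gives $T\hat V_i\to V_{i+1}$ in the same sense. Write

$$ST\hat V_i-V_{i+1}=S(T\hat V_i-V_{i+1})+(SV_{i+1}-V_{i+1}).$$

By Lemma 4a)–c), both terms tend to zero in $C(\Omega)$, and in $C^{p+1}$ on a smaller ball. The discarded affine part tends to zero because $V_{i+1}$ is normalized. This proves the claim for $i+1$.

*Step 2: estimates near the origin.* Let $W$ be normalized and $C^k$ on $U'$, with $k\in\{p,p+1\}$. Apply Lemma 4c) to the derivatives of order below $k$ and Lemma 4d) to those of order $k$. This gives

$$\|\Pi W\|_k\le\max\{\|W\|'_{k-1},\Lambda[W]'_k\}+(C_kr+o(1))\|W\|'_k+O(d^{-\nu})\|W\|_\infty, \tag{19}$$

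$$\|\Pi W-SW\|_\infty\le o(1)\|W\|'_k+O(d^{-\nu})\|W\|_\infty. \tag{20}$$

Let $V,\tilde V\in\mathcal N$ satisfy (10). Combine (19) with Lemma 3, (18) and $\Pi V_P=V_P$. With $C_1$ independent of $\varepsilon$ and $r$,

$$\|\Phi V-V_P\|_{p+1}\le a^2\varepsilon+C_1(r+\varepsilon^2)+o(1),$$

$$\|\Phi V-\Phi\tilde V\|_p\le\big(a^2+C_1(r+\varepsilon)+o(1)\big)\|V-\tilde V\|_p+O(d^{-\nu})\|V-\tilde V\|_\infty.$$

Fix $\varepsilon\le1$ small enough for Lemma 3, with $3C_1\varepsilon<\theta_1-a^2$. Next fix $I$ as in (14). Then fix $r$ small enough for Lemma 3 and such that

- $3C_1r<(\theta_1-a^2)\varepsilon$;
- $U\subset O_I$ and $\|V_I-V_P\|_{p+1}<\varepsilon$;
- $V^c\in\mathcal N$, and $V^c=V^*$ is of class $C^{p+\nu}$ on $U'$.

For large $d$ we obtain

$$\|\Phi V-V_P\|_{p+1}\le\theta_1\varepsilon, \tag{21}$$

$$\|\Phi V-\Phi\tilde V\|_p\le\theta_1\|V-\tilde V\|_p+O(d^{-\nu})\|V-\tilde V\|_\infty. \tag{22}$$

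*Step 3: estimates on the whole box.* Put

$$q=\min\{Q(x):x\in\Omega,\ |x|\ge r\}>0,\qquad \delta=\min\{q/4,\gamma r^2\}.$$

Let $V,\tilde V\in\mathcal N$ be within $\delta$ of $V^c$ in the maximum norm, so that (10) holds. Take $x\in\Omega$ with $|x|\ge r$, and suppose that $TV(x)>T\tilde V(x)$. Then $T\tilde V(x)<c$, so $T\tilde V(x)=\ell(x,u)+\tilde V(y)$ for some $u$, where $y=\operatorname{sat}F(x,u)$. Hence

$$TV(x)-T\tilde V(x)\le V(y)-\tilde V(y).$$

Since $T$ is nonexpansive and fixes $V^c$,

$$V^c(y)\le T\tilde V(x)-q+\delta\le V^c(x)-q+2\delta\le V^c(x)-q/2.$$

The case $TV(x)<T\tilde V(x)$ is symmetric.

Choose $\lambda>0$ with $\Lambda e^{-\lambda q/2}<\theta_1$, and put $\psi=e^{\lambda V^c}$. Using the preceding inequalities outside $U$ and (12) inside $U$, we get

$$\|TV-T\tilde V\|_\psi\le e^{-\lambda q/2}\|V-\tilde V\|_\psi+C\|V-\tilde V\|_p.$$

By Lemma 4a) and (20), for large $d$,

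$$\|\Phi V-\Phi\tilde V\|_\psi\le\theta_1\|V-\tilde V\|_\psi+C_2\|V-\tilde V\|_p. \tag{23}$$

*Step 4: contraction.* Choose $\eta>0$ with $\theta_1+\eta C_2\le\theta_2$, and define

$$\|W\|_*=\|W\|_p+\eta\|W\|_\psi,\qquad \mathcal B=\{V\in\mathcal N:\|V-V^c\|_*\le\sigma\}.$$

Here $\sigma>0$ is so small that $\|V-V^c\|_\infty\le\delta$ on $\mathcal B$. By (22) and (23), for large $d$,

$$\|\Phi V-\Phi\tilde V\|_*\le\theta_2\|V-\tilde V\|_*\qquad(V,\tilde V\in\mathcal B). \tag{24}$$

Since $\Phi V^c=\Pi V^c$, Lemma 4a) and c) give

$$\|\Phi V^c-V^c\|_p\le Cd^{-\nu},\qquad \|\Phi V^c-V^c\|_*\le C\omega_d. \tag{25}$$

By (21), (24) and (25), for large $d$ both $\Phi$ and the maps $V\mapsto\Phi V+\Pi e_i$ send $\mathcal B$ into itself.

The intersection of $\mathcal B$ with the span of the $\phi_\beta$ is closed and contains $\Pi V^c$. So $\Phi$ has a unique fixed point $\hat V_\infty$ there. From (24) and (25), and then from (22) and (25),

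$$\|\hat V_\infty-V^c\|_*\le C\omega_d,\qquad \|\hat V_\infty-V^c\|_p\le Cd^{-\nu}. \tag{26}$$

*Step 5: the iterates enter $\mathcal B$.* The set $\mathcal N$ is bounded in $C^{p+1}(U)$. By the Arzelà–Ascoli theorem, there is $\sigma'>0$ such that $V\in\mathcal N$ and $\|V-V^c\|_\infty<\sigma'$ imply $V\in\mathcal B$. By Lemma 1, fix $I'\ge I$ with $\|V_{I'}-V^c\|_\infty<\sigma'$.

For large $d$, Step 1 shows that $\hat V_I\in\mathcal N$, that $\hat V_i$ satisfies (10) for $I\le i\le I'$, and that $\|\hat V_{I'}-V^c\|_\infty<\sigma'$. By (21) and the bound on $\Pi e_i$, the iterates stay in $\mathcal N$ up to $I'$. Hence $\hat V_{I'}\in\mathcal B$.

For $i\ge I'$ the iterates remain in $\mathcal B$, and

$$\|\hat V_{i+1}-\hat V_\infty\|_*\le\theta_2\|\hat V_i-\hat V_\infty\|_*+C\theta^i.$$

Since $\theta_2<\theta$, it follows that $\|\hat V_i-\hat V_\infty\|_*\le C\theta^i$.

A normalized $W$ satisfies $|W|\le C\|W\|_pV^c$ on $U$ and $|W|\le C\|W\|_*V^c$ on $\Omega$. With (26), this proves the assertions for $i\ge I'$. For $i<I'$, Step 1 gives $|\hat V_i|\le CV^c$ uniformly in large $d$, so it suffices to enlarge $C$. ■

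**Remark.** For $V_0=0$, no plant satisfying Assumption 1 admits (17) with $\theta<\rho^2$ and $C$ independent of $d$. Letting $d\to\infty$ in (17) gives $|V_i-V^c|\le C\theta^iV^c$, and hence $P-P_i\le C\theta^iP$. On the other hand, using the gain $K$ for $i$ steps shows that $P-P_i\ge(A_c^i)^TPA_c^i$. The norm of the right side is at least a constant times $\rho^{2i}$.

## 5. Accuracy of the Value and the Action

**Theorem 2.** Under the hypotheses of Theorem 1, and after increasing $d_0$ if necessary, the following hold. All constants are independent of $d$, $M$ and $i$.

a) There is $i_0$ such that, for $i\ge i_0$, every greedy control (7) leaves $\{V^*<c\}$ invariant and makes the origin exponentially stable on this set. Its infinite-horizon cost $J_i$ satisfies there

$$V^*\le J_i\le\big(1+C(\theta^i+\omega_d)\big)V^*.$$

For each $x$ in this set, every limit point of $\hat u_i(x)$ as $i,d\to\infty$ is an optimal action.

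b) If $f,g,Q$ are locally Lipschitz, then $\omega_d\le C/d$.

c) Let $Z\subset\{V^*<c\}$ be compact and contain all optimal successors of its points. Suppose that $V^*$ is $C^\infty$ near every nonzero point of $Z$. Then $|\hat V_\infty-V^*|\le C_Zd^{-\nu}V^*$ on $Z$.

*Proof:* a) We derive a relaxed dynamic programming inequality, as in (Grüne & Rantzer, 2008). By (17), $|\hat V_i-V^c|\le\alpha V^c$ with $\alpha=C(\theta^i+\omega_d)$. Choose $i_0$ and $d_0$ so that $8\Gamma\alpha\le1$.

Let $V^*(x)<c$, $u=\hat u_i(x)$ and $y=F(x,u)$. By (2) and (7),

$$\ell(x,u)+(1-\alpha)V^c(y)\le(1+\alpha)V^*(x).$$

Therefore

$$\ell(x,u)+V^c(y)\le(1+4\alpha)V^*(x)\le V^*(x)+4\Gamma\alpha\,\ell(x,u). \tag{27}$$

It follows that $V^c(y)\le(1-\frac1{2\Gamma})V^*(x)<c$, so $V^c(y)=V^*(y)$. This gives invariance and, by the quadratic bounds of Lemma 1, exponential stability. Summing (27) along the trajectory gives $(1-4\Gamma\alpha)J_i\le V^*$. Letting $\alpha\to0$ in (27) proves the claim about limit points.

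b) If $V^*(x)<c$, an optimal trajectory from $x$ has uniformly bounded states and actions. It reaches $\{|x|\le r/2\}$ in a uniformly bounded number of steps, because $Q$ is bounded below outside that set. Apply the same actions from a nearby state $x'$. Since $V^*$ is Lipschitz on $U$, we get $V^c(x')\le V^c(x)+C|x'-x|$ whenever $|x'-x|$ is below a fixed threshold. This inequality is trivial if $V^c(x)=c$. Hence $V^c$ is Lipschitz.

c) Let $Z_j=\{x\in Z:V^*(x)\le jq\}$, with $q$ from Step 3. We show by induction that $\hat V_\infty-V^c=O(d^{-\nu})$ on a neighbourhood of $Z_j$. By Theorem 1 this holds on $U$, which covers $j=0$ and all points with $|x|<r$.

Take $x\in Z_{j+1}$ with $|x|\ge r$. Its optimal successors lie in $Z_j$, and $\hat V_\infty\to V^c$ uniformly as $d\to\infty$. By compactness of the relevant actions, $x$ has a compact neighbourhood $O$ such that, for large $d$, all minimizers for $V^c$ and for $\hat V_\infty$ at points of $O$ lead into the given neighbourhood of $Z_j$. Thus $T\hat V_\infty-V^c=O(d^{-\nu})$ on $O$.

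Now write

$$\hat V_\infty-V^c=\Pi(T\hat V_\infty-V^c)+(\Pi V^c-V^c).$$

The affine parts discarded here are $O(d^{-\nu})$, by (12), (20), (26) and Lemma 4c). What remains is $O(d^{-\nu})$ near $x$, by Lemma 4c) with $k=0$ for the first term and $k=\nu$ for the second. Compactness of $Z_{j+1}$ completes the induction.

Finitely many steps exhaust $Z$. Outside $U$ the function $V^*$ is bounded below, so the estimate is also relative. The finitely many remaining degrees are covered by (17) after enlarging $C_Z$. ■

## 6. An example without weight decay

We show that the penalty in (5) cannot be omitted, even for locally Lipschitz data. Take $x_{k+1}=u_k$ in dimension one, with $R=1$. Define

$$h(\varphi)=\min\big\{(|\varphi|-\tfrac\pi6)_+,\tfrac\pi6\big\},\qquad Q(x)=x^2+4h(\arcsin(\operatorname{sat}x)),$$

and let $c=Q(1)$. Assumption 1 and (3) hold, $u^*=0$, and $V^c=Q$ on $\Omega$. Run (6) from zero with $e_i=0$ and with every $\chi_\beta$ replaced by $1$.

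As $M\to\infty$, the fit $SQ$ tends to the Chebyshev partial sum of $Q$. In the variable $\varphi=\arcsin x$, the $\pi$-periodic extension of $h$ satisfies

$$h''=\delta_{\pi/6}+\delta_{-\pi/6}-\delta_{\pi/3}-\delta_{-\pi/3}.$$

The second derivative of the partial sum at $x=0$ is therefore

$$2+\frac{16}\pi\sum_{j=1}^{\lfloor(d-1)/2\rfloor}\Big(\cos\frac{j\pi}3-\cos\frac{2j\pi}3\Big).$$

The summands repeat the pattern $1,0,-2,0,1,0$. For $d\equiv7\pmod{12}$ the value is $2-16/\pi<-2$. For each such $d$ and all large $M$, the function $u^2+\Pi Q(u)$ is thus negative for small $u\ne0$.

Put $\mu_i=\min_u[u^2+\hat V_i(\operatorname{sat}u)]\le0$. If $\mu_i=0$, then $T\hat V_i=Q$ on $\Omega$, so $\hat V_{i+1}=\Pi Q$ and $\mu_{i+1}<0$. Hence $\mu_i<0$ for at least one of any two consecutive iterations.

At such an iteration the greedy actions form a compact set that does not depend on $x$ and does not contain $0$. The closed loop stays away from the origin and has infinite cost. So the conclusion of Theorem 2a), and with it (17), fails for arbitrarily high degrees and arbitrarily many samples. With the penalty, both theorems apply to this plant.

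## 7. Conclusion

We have proved that HDP with a polynomial critic, fitted by ridge regression on finitely many samples, converges to a close approximation of the capped optimal value on a box of any size. The result requires Assumption 1, a sufficiently high degree and sample count, and geometrically decreasing errors in the minimizations. It requires neither exact representation of the value, nor an assumed bound on the fitting errors, nor smoothness away from the origin. The rate is arbitrarily close to that of the linearized problem. The greedy controls become exponentially stabilizing and nearly optimal on the whole sublevel set below the cap. Explicit thresholds for the degree, and a corresponding theorem for an action network, are not obtained here.

## 8. References

Aguilar, C. O., A. J. Krener. (2014). Numerical solutions to the Bellman equation of optimal control. *J. Optim. Theory Appl.*, vol. 160, pp. 527–552.

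Al'brekht, E. G. (1961). On the optimal stabilization of nonlinear systems. *J. Appl. Math. Mech.*, vol. 25, pp. 1254–1266.

Al-Tamimi, A., M. Abu-Khalaf, F. Lewis. (2009). Heuristic dynamic programming nonlinear optimal controller. *Machine Learning*, ed. A. Mellouk and A. Chebira, I-Tech, Vienna.

Bertsekas, D. P. (2017). Value and policy iterations in optimal control and adaptive dynamic programming. *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 28. arXiv:1507.01026.

Bertsekas, D. P., J. N. Tsitsiklis. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Farahmand, A. M., M. Ghavamzadeh, C. Szepesvári, S. Mannor. (2009). Regularized fitted Q-iteration for planning in continuous-space Markovian decision problems. *Proc. Amer. Control Conf.*

Gordon, G. J. (1995). Stable function approximation in dynamic programming. *Proc. Int. Conf. Machine Learning*.

Gottlieb, D., C.-W. Shu. (1997). On the Gibbs phenomenon and its resolution. *SIAM Review*, vol. 39, pp. 644–668.

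Granzotto, M., R. Postoyan, D. Nešić, L. Buşoniu, J. Daafouz. (2026). Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees. arXiv:2606.23229.

Grüne, L., A. Rantzer. (2008). On the infinite horizon performance of receding horizon controllers. *IEEE Trans. Automat. Control*, vol. 53, pp. 2100–2111.

Heydari, A. (2016). Theoretical and numerical analysis of approximate dynamic programming with approximation errors. *J. Guid. Control Dyn.*, vol. 39. arXiv:1412.6095.

Judd, K. L. (1998). *Numerical Methods in Economics*. MIT Press.

Keller, G., C. Liverani. (1999). Stability of the spectrum for transfer operators. *Ann. Scuola Norm. Sup. Pisa*, vol. 28, pp. 141–152.

Lancaster, P., L. Rodman. (1995). *Algebraic Riccati Equations*. Oxford University Press.

Lincoln, B., A. Rantzer. (2006). Relaxing dynamic programming. *IEEE Trans. Automat. Control*, vol. 51, pp. 1249–1260.

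Liu, D., Q. Wei. (2013). Finite-approximation-error-based optimal control approach for discrete-time nonlinear systems. *IEEE Trans. Cybern.*, vol. 43, pp. 779–789.

Postoyan, R., M. Granzotto, L. Buşoniu, B. Scherrer, D. Nešić, J. Daafouz. (2019). Stability guarantees for nonlinear discrete-time systems controlled by approximate value iteration. *Proc. IEEE Conf. Decision and Control*.

Romero, N. D., G. Torre, R. A. Bunge, J. Giribet. (2026). The limit of grid-based dynamic programming near an unstable equilibrium. arXiv:2612.23350.

Sloan, I. H., R. S. Womersley. (2012). Filtered hyperinterpolation: a constructive polynomial approximation on the sphere. *Int. J. Geomath.*, vol. 3, pp. 95–117.

Timan, A. F. (1963). *Theory of Approximation of Functions of a Real Variable*. Pergamon.

Tsitsiklis, J. N., B. Van Roy. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*, vol. 22, pp. 59–94.

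Wei, Q., D. Liu, H. Lin. (2016). Value iteration adaptive dynamic programming for optimal control of discrete-time nonlinear systems. *IEEE Trans. Cybern.*, vol. 46, pp. 840–853.

Werbos, P. J. (1992). Approximate dynamic programming for real-time control and neural modeling. *Handbook of Intelligent Control*, ed. D. A. White and D. A. Sofge, Van Nostrand Reinhold.
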